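\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Prox}{{\rm Prox}_{\rho\|w\circ\cdot\|_1^2}}

\begin{document}
\title{\bf Lower bounds on closed forms for the proximal mapping of the weighted exclusive lasso regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a group of $n$ variables, the proximal mapping of the weighted exclusive lasso regularizer is a soft-thresholding operator. Lin, Sun, Toh and Yuan compute its threshold by sorting and then dividing by numbers that depend on the sorted order. We ask whether the threshold has a short exact expression in additions, subtractions, maxima and multiplications by real constants. For equal weights it does. For generic weights, we prove that every convex circuit, that is, every input convex maxout network of any depth, needs at least $2^{n-2}/n^2-1/2$ binary maxima. Enumerating all supports is therefore optimal in this model up to a factor $O(n^2)$, although the threshold is the value of a linear program with $2n$ inequalities. For the weights $w_i=2^i$ the bound is still $2^{\Omega(n)}$. With unrestricted subtraction and generic weights, formulas need size $2^n-1$ and circuits need size $\Omega(n^2/\log n)$. Circuits of size $O(n^22^{n/2})$ exist for all weights, and a superpolynomial lower bound for circuits would imply one for constant-free branching programs computing the permanent.
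\end{abstract}

\section{Introduction}
The exclusive lasso regularizer \cite{kowalski,zhou} makes the features inside each group compete for selection. On a group of $n$ features with weights $w\in\R^n_{++}$ it equals $\|w\circ x\|_1^2$. Proximal methods for exclusive lasso models evaluate the mapping $\Prox$, where $\rho>0$, at every iteration. A closed form for this mapping was stated by Kowalski \cite{kowalski} and proved by Lin, Sun, Toh and Yuan \cite{lsty}; see also \cite{lyst}. For $a\ge0$, order the indices so that $a_1/w_1\ge\dots\ge a_n/w_n$. Then
\begin{equation}\label{eq:closed}
\Prox(a)=(a-\tau w)^+,\qquad
\tau=\max_{1\le k\le n}\frac{2\rho\sum_{i\le k}w_ia_i}{1+2\rho\sum_{i\le k}w_i^2}.
\end{equation}
This takes $O(n\log n)$ operations. The same denominators occur in the generalized Jacobian \cite[Proposition 7]{lsty}.

When the weights are equal, the denominators in \eqref{eq:closed} are known before $a$ is seen, and a sorting network turns \eqref{eq:closed} into a fixed sequence of linear operations and maxima. Such a sequence has no branches and no divisions, and it can be used as an exact block of a ReLU network. When the weights are unequal, the denominators depend on $a$ through the ordering. This paper asks whether a better closed form can remove that dependence. We allow unlimited preprocessing of $(w,\rho)$ and arbitrary real constants.

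Computation by linear operations and maxima was formalized by Hertrich and Sering \cite{hs}. Since $\tau$ is a convex function of $a\ge0$, the natural subclass here consists of the circuits that are convex by construction. These include input convex networks \cite{amos} and dynamic programs built from sums and maxima. Hertrich and Loho \cite{hl} bounded the size of such circuits from below by half the extension complexity of an associated polytope. For $\tau$ this gives at most $n$, because the polytope is a combinatorial cube. Hertrich and Stargalla \cite{hst} proved exponential bounds for directed spanning trees and bipartite matchings, which also have small linear programs. Their exponent is of the order of the number of vertices of the graph, that is, the square root of the number of variables. For unrestricted ReLU networks, Krishnan and Mossel \cite{km} used linear independence over $\Q$ to trade width against depth. We know of no earlier superlinear lower bound for evaluating \eqref{eq:closed} in any of these models.

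Our contributions are the following. They concern exact evaluation, and ``generic'' means outside the zero set of a nonzero polynomial.
\begin{enumerate}
\item For generic weights, a convex circuit for $\tau$ needs at least $2^{n-2}/n^2-1/2$ maxima, while $2^n-2$ always suffice (Theorem~\ref{thm:generic}). This also holds for most integer weights with $3n^2$ bits. As a result, some polytopes with $k$ facets need convex circuits of size $2^{\Omega(k)}$, which is the largest possible order.
\item For arbitrary $w$ and $\rho$, let $N$ be the number of distinct subset sums of $w_1^2,\dots,w_n^2$. The least number of maxima in a convex circuit lies between $N^{\Omega(1/\log\log N)}$ and $nN$. For $w_i=2^i$ it is $2^{\Omega(n)}$ (Theorem~\ref{thm:all}).
\item With unrestricted subtraction and generic weights, formulas for $\tau$ have size at least $2^n-1$, and circuits have size $\Omega(n^2/\log n)$ (Theorem~\ref{thm:sub}). So no such circuit matches the $O(n\log n)$ cost of \eqref{eq:closed}.
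\item For all weights, circuits of size $O(n^22^{n/2})$ exist, so the bound in item 1 does not extend to general circuits. Polynomial size suffices if the permanent has polynomial-size constant-free branching programs (Theorem~\ref{thm:upper}).
\end{enumerate}

Section~\ref{sec:model} describes the threshold and the computational models. Section~\ref{sec:convex} treats convex circuits, and Section~\ref{sec:general} treats circuits with subtraction. Section~\ref{sec:conclusion} concludes, and one proof is deferred to the appendix.

\vspace{0.3cm}
\noindent\textbf{Notations and preliminaries:} We assume $n\ge2$. We write $[n]=\{1,\dots,n\}$, $t^+=\max\{t,0\}$, ``$\circ$'' for the entrywise product, $\one$ for the all-ones vector and $e_i$ for the $i$th unit vector. The indicator vector of $S\subseteq[n]$ is $z_S$. Throughout,
\[
c_i:=2\rho w_i^2,\qquad c(S):=\sum_{i\in S}c_i,\qquad N:=|\{c(S)\mid S\subseteq[n]\}|.
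\]
The number $N$ does not depend on $\rho$. Algebraic independence is always over $\Q$.

\section{Branch-free evaluation of $\Prox(\cdot)$}\label{sec:model}
\subsection{The threshold and its linear pieces}
We use the variables $b_i=a_i/w_i$. For $b\in\R^n_+$ and $S\subseteq[n]$, define
\[
\tau_S(b):=\frac{\sum_{i\in S}c_ib_i}{1+c(S)},\qquad
\tau(b):=\max_{S\ne\emptyset}\tau_S(b),\qquad
g_b(t):=t-\sum_{i=1}^nc_i(b_i-t)^+,
\]
and
\[
R_S:=\{b\in\R^n_+\mid b_i\ge\tau_S(b)\ \mbox{for }i\in S,\ \ b_i\le\tau_S(b)\ \mbox{for }i\notin S\}.
\]

\begin{proposition}\label{prop:basic}
For $b\in\R^n_+$, the number $\tau(b)$ is the unique zero of $g_b$, and it is the threshold in \eqref{eq:closed} for $a=w\circ b$. For $S\neq\emptyset$, the set $R_S$ is a polyhedral cone with nonempty interior on which $\tau=\tau_S$.
\end{proposition}
\begin{proof}
The function $g_b$ is strictly increasing, and $g_b(t)=\min_{S\subseteq[n]}(1+c(S))(t-\tau_S(b))$. Its zero is therefore $\max_S\tau_S(b)$, and the empty set can be omitted because $b\ge0$. By \cite[Proposition 4 and its proof]{lsty}, the threshold $t$ in \eqref{eq:closed} satisfies $t=2\rho\langle w,(a-tw)^+\rangle$, which says that $g_b(t)=0$. If $b\in R_S$, then $g_b(\tau_S(b))=0$. Finally, $z_S+\epsilon(\one-z_S)$ is an interior point of $R_S$ for small $\epsilon>0$.
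\end{proof}

\subsection{Three models of computation}
\begin{definition}
A \emph{circuit} is a finite sequence of gates of the forms $f+g$, $f-g$, $\max\{f,g\}$ and $\theta f$ with $\theta\in\R$. Here $f$ and $g$ are input variables, real constants or earlier gates. Its \emph{size} is the number of gates. A \emph{formula} is a circuit in which each gate is used at most once.

A \emph{convex circuit with $s$ maxima} consists of functions $y_j=\max\{p_j,q_j\}$, $j=1,\dots,s$, and an output $p_{s+1}$. Each $p_j$ and $q_j$ is an affine function of the input plus a nonnegative combination of $y_1,\dots,y_{j-1}$.
\end{definition}
All functions in a convex circuit are convex, and its linear operations are not counted. A circuit for $\tau$ is only required to be correct on $\R^n_+$.

Computing $\tau$ and computing the proximal mapping are equivalent tasks. We have $\tau(b)=2\rho\langle w,\Prox(w\circ b)\rangle$. Conversely, by \cite[Proposition 5]{lsty}, the $i$th coordinate of $\Prox(a)$ is
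\[
a_i-\max\{-w_it,\min\{a_i,w_it\}\},\qquad t=\tau(|a_1|/w_1,\dots,|a_n|/w_n),
\]
and a minimum costs $O(1)$ gates. Thus the circuit sizes of the two mappings differ by $O(n)$. Also, formulas of total size $s$ for the coordinates of $\Prox$ give a formula of size $O(s+n)$ for $\tau$.

The next proposition collects the standard constructions. Its dynamic program is of the type used for knapsack problems in \cite{hsk}.
\begin{proposition}\label{prop:easy}
For all weights, $\tau$ has a convex circuit with at most $\min\{2^n-2,nN\}$ maxima, and a formula of size $O(n2^n)$. For equal weights, it has a convex circuit with $O(n^2)$ maxima, a circuit of size $O(n\log n)$, and a formula of size $n^{O(1)}$.
\end{proposition}
\begin{proof}
The bounds $2^n-2$ and $O(n2^n)$ come from the definition of $\tau$. For each subset sum $L$ of $c_1,\dots,c_k$, let $V_k(L)$ be the maximum of $\sum_{i\in S}c_ib_i$ over $S\subseteq[k]$ with $c(S)=L$. Omitting undefined terms, we have
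\[
V_k(L)=\max\{V_{k-1}(L),V_{k-1}(L-c_k)+c_kb_k\},\qquad \tau=\max_L\frac{V_n(L)}{1+L}.
\]
This uses at most $nN$ maxima. For equal weights $N=n+1$. In that case we can also sort $b$ by a network of size $O(n\log n)$ and depth $O(\log n)$ \cite{aks} and apply \eqref{eq:closed}. Balanced trees for the sums and the maximum give total depth $O(\log n)$, hence a formula of polynomial size.
\end{proof}

\section{Lower bounds for convex circuits}\label{sec:convex}
We follow one quantity through the circuit: the derivative of each gate in the direction $\one$. For $\tau$ this derivative determines the denominator $1+c(S)$. We show that each maximum can separate only a few cones $R_S$ from the others, and we discard those cones gate by gate, in the spirit of Razborov's approximation method \cite{razborov}.

\subsection{Derivatives in the direction $\one$}
Let $\cS:=\{S\subseteq[n]\mid 1\in S\}$ and $\hat c:=c+e_1$, so that $1+c(S)=\langle\hat c,z_S\rangle$ for $S\in\cS$. For $f:\R^n\to\R$, put
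\[
\cA(f):=\{S\in\cS\mid f\mbox{ is affine on }R_S\}.
\]
For $S\in\cA(f)$, let $\mu_f(S)$ be the sum of the entries of the gradient of $f$ in the interior of $R_S$. If $f=\tau$ on $\R^n_+$, then
\begin{equation}\label{eq:output}
\cA(f)=\cS,\qquad \mu_f(S)=\frac{c(S)}{1+c(S)}.
\end{equation}

\begin{proposition}\label{prop:inherit}
(1) Let $f$ be an affine function plus $\sum_j\lambda_jf_j$, with $\lambda_j>0$ and $f_j$ convex. Then $\cA(f)\subseteq\cA(f_j)$ for all $j$, and $\mu_f-\sum_j\lambda_j\mu_{f_j}$ is constant on $\cA(f)$.\\
(2) Let $f=\max\{p,q\}$ with $p$ and $q$ convex, and let $S\in\cA(f)$. Then $f=p$ on all of $R_S$, or $f=q$ on all of $R_S$.
\end{proposition}
\begin{proof}
(1) If $f$ is affine on $R_S$, then each $f_j$ is concave there as well as convex.

(2) Suppose that $f=p$ at some interior point of $R_S$. The function $p-f$ is convex and nonpositive on $R_S$ and vanishes at an interior point, so it vanishes identically. The other case is symmetric.
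\end{proof}

The cones $R_S$ overlap on their boundaries, and this restricts $\mu_f$ severely.
\begin{proposition}\label{prop:rigid}
For every $f:\R^n\to\R$ there is a vector $\ell\in\R^n$ such that
\begin{equation}\label{eq:ratio}
\mu_f(S)=\frac{\langle\ell,z_S\rangle}{\langle\hat c,z_S\rangle},\qquad\forall\,S\in\cA(f).
\end{equation}
\end{proposition}
\begin{proof}
Consider the nonnegative points
\[
b^*=c_1\one+e_1,\qquad b^{i,+}=b^*+c_1(e_i+c_i\one),\qquad b^{i,-}=b^*-c_1e_i.
\]
Fix $S\in\cS$. Direct substitution shows that $b-\tau_S(b)\one$ equals $e_1$ at $b^*$, equals $e_1+c_1e_i$ at $b^{i,+}$ if $i\in S$, and equals $e_1-c_1e_i$ at $b^{i,-}$ if $i\notin S$. Hence these $n+1$ points lie in $R_S$. The numbers
\[
\alpha_i=\frac{f(b^{i,+})-f(b^*)}{c_1},\qquad\beta_i=\frac{f(b^*)-f(b^{i,-})}{c_1}
\]
do not depend on $S$. If $f$ is affine on $R_S$ with gradient $u$, then $\alpha_i=u_i+c_i\mu_f(S)$ for $i\in S$, and $\beta_i=u_i$ for $i\notin S$. Adding these $n$ equations gives
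\[
(1+c(S))\mu_f(S)=\sum_{i=1}^n\beta_i+\sum_{i\in S}(\alpha_i-\beta_i).
\]
Since $1\in S$, we can take $\ell=\alpha-\beta+(\sum_i\beta_i)e_1$.
\end{proof}

For $\ell\in\R^n$ and a nonempty family $X\subseteq\cS$, the \emph{levels} of $X$ are the classes of sets in $X$ that give the same value to the ratio in \eqref{eq:ratio}. We write
\[
F(X):={\rm span}\{z_S\mid S\in X\},\qquad\dim X:=\dim F(X)-1.
\]
Then $0\le\dim X\le n-1$, and $\dim X=0$ exactly when $|X|=1$.

\subsection{The case of generic weights}
Let $Y(c)$ be the matrix that has one column
\[
Y_{S,T}(c):=(1+c(T))z_S-(1+c(S))z_T
\]
for each pair of distinct sets $S,T\in\cS$. Two sets lie in the same level exactly when $\langle\ell,Y_{S,T}(c)\rangle=0$.

\begin{definition}
A vector $c\in\R^n_{++}$ is \emph{regular} if every minor of $Y$ that is not the zero polynomial is nonzero at $c$.
\end{definition}
Algebraically independent vectors are regular. For regular $c$ the sums $c(S)$, $S\in\cS$, are distinct, because the first entry of $Y_{S,T}(c)$ is $c(T)-c(S)$.

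The next proposition is closely related to Lov\'asz's theorem on intersecting flats with a generic hyperplane \cite{lovasz77}. We give a direct proof.
\begin{proposition}\label{prop:levels}
Let $c$ be regular, and suppose that $X\subseteq\cS$ has levels $X_1,\dots,X_r$ with $r\ge2$ for some $\ell\in\R^n$. Then
\begin{equation}\label{eq:dim}
\sum_{j=1}^r\dim X_j\le\dim X-1.
\end{equation}
\end{proposition}
\begin{proof}
First let $c$, and hence $\hat c$, be algebraically independent. There are derivations $D_1,\dots,D_n$ of the field $\R$ with $D_i\hat c_k=1$ for $i=k$ and $D_i\hat c_k=0$ otherwise. Indeed, extend the entries of $\hat c$ to a transcendence basis, take partial derivatives, and recall that derivations extend to algebraic extensions in characteristic zero. Let $M$ be the real matrix with entries $M_{ik}=D_i\ell_k$, and let $\kappa_j$ be the value of the ratio on $X_j$.

For $S\in X_j$ we have $\langle\ell,z_S\rangle=\kappa_j\langle\hat c,z_S\rangle$. The entries of $z_S$ are integers, so applying $D_i$ gives
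\[
(Mz_S)_i=(D_i\kappa_j)\langle\hat c,z_S\rangle+\kappa_j(z_S)_i.
\]
Both sides are $\R$-linear in $z_S$, so the identity extends to $F(X_j)$. In particular,
\[
Mv=\kappa_jv,\qquad\forall\,v\in W_j:=F(X_j)\cap\hat c^\perp.
\]
The numbers $\kappa_j$ are distinct, so the sum $W_1+\dots+W_r$ is direct. We have $\dim W_j=\dim X_j$, and each $W_j$ lies in $F(X)\cap\hat c^\perp\cap\ell^\perp$. Since $r\ge2$, the functionals $\hat c$ and $\ell$ are linearly independent on $F(X)$. The last space therefore has dimension $\dim X-1$, and \eqref{eq:dim} follows.

Now let $c$ be regular, and choose an algebraically independent $c'\in\R^n_{++}$. Corresponding sets of columns of $Y(c)$ and $Y(c')$ have equal ranks. Let $\mathcal E$ be the set of pairs from $X$ that lie in a common level. For any other pair from $X$, the column $Y_{S,T}(c)$ is not orthogonal to $\ell$, so it is outside the span of the columns indexed by $\mathcal E$. The same is then true at $c'$. A real vector space is not a finite union of proper subspaces. Hence some $\ell'$ is orthogonal to $Y_{S,T}(c')$ for the pairs in $\mathcal E$ and for no other pair from $X$. The levels of $X$ for $(c',\ell')$ are again $X_1,\dots,X_r$, and the first case applies.
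\end{proof}

We need two consequences. The second controls sums with arbitrarily many terms.
\begin{proposition}\label{prop:count}
Let $c$ be regular.\\
(1) For any $\ell$, at most $n$ levels of a family $X\subseteq\cS$ have more than one element.\\
(2) Suppose that $X\subseteq\cA(f_i)$ and that $\mu_{f_i}$ takes at most $n$ values on $X$, for $i=1,\dots,m$. Then the vector $(\mu_{f_1},\dots,\mu_{f_m})$ takes at most $n^2$ values on $X$.
\end{proposition}
\begin{proof}
Part (1) is clear if there is one level, and follows from \eqref{eq:dim} otherwise. For (2), we prove the bound $1+(n-1)\dim X\le n^2$ for nonempty $X$ by induction on $\dim X$. It is clear if every $\mu_{f_i}$ is constant on $X$. Otherwise, by Proposition~\ref{prop:rigid}, a nonconstant $\mu_{f_i}$ splits $X$ into levels $X_1,\dots,X_r$ with $2\le r\le n$. By \eqref{eq:dim} and the induction hypothesis, the number of values is at most
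\[
\sum_{j=1}^r\big(1+(n-1)\dim X_j\big)\le n+(n-1)(\dim X-1)=1+(n-1)\dim X.\qedhere
\]
\end{proof}

We can now prove the main result.
\begin{theorem}\label{thm:generic}
If $c$ is regular, then every convex circuit for $\tau$ has at least
\[
\frac{2^{n-2}}{n^2}-\frac12
\]
maxima. For each fixed $\rho>0$, the vector $c$ is regular for almost all $w\in\R^n_{++}$, and for all but a fraction $2n2^{-n^2}$ of the vectors $w\in\{1,\dots,8^{n^2}\}^n$.
\end{theorem}
\begin{proof}
Let the circuit have $s$ maxima. We construct families $\emptyset=E_0\subseteq E_1\subseteq\dots\subseteq E_s\subseteq\cS$ such that
\begin{equation}\label{eq:inv}
|E_j|\le2n^2j,\qquad\mu_{y_i}\mbox{ takes at most $n$ values on }\cA(y_i)\setminus E_j\mbox{ for all }i\le j.
\end{equation}
Suppose that $E_j$ has been constructed. Let $f$ be an affine function plus a nonnegative combination of $y_1,\dots,y_j$. Apply Propositions~\ref{prop:inherit}(1) and \ref{prop:count}(2) to $X=\cA(f)\setminus E_j$ and to the $y_i$ that have positive coefficients in $f$. We obtain
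\begin{equation}\label{eq:sum}
\mu_f\mbox{ takes at most $n^2$ values on }\cA(f)\setminus E_j.
\end{equation}
For $j<s$, this holds for $f=p_{j+1}$ and $f=q_{j+1}$. By Proposition~\ref{prop:inherit}(2), $\mu_{y_{j+1}}$ takes at most $2n^2$ values on $\cA(y_{j+1})\setminus E_j$. Form $E_{j+1}$ by adding to $E_j$ every set in this family whose value is taken only once on the family. At most $2n^2$ sets are added. By Propositions~\ref{prop:rigid} and \ref{prop:count}(1), at most $n$ values remain. This proves \eqref{eq:inv} for $j+1$.

Now apply \eqref{eq:sum} with $j=s$ to the output. By \eqref{eq:output} and regularity, its function $\mu$ is defined and injective on $\cS$. Hence $2^{n-1}-2n^2s\le n^2$, which is the asserted bound.

The matrix $Y$ has $n$ rows and at most $4^{n-1}$ columns, so it has at most $(1+4^{n-1})^n\le4^{n^2}$ minors. Substituting $c_i=2\rho w_i^2$ turns each nonzero minor into a nonzero polynomial in $w$ of degree at most $2n$. Its zero set has measure zero. By the Schwartz--Zippel lemma, it contains at most a fraction $2n/8^{n^2}$ of the stated integer vectors. Summing over the minors completes the proof.
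\end{proof}

\begin{remark}
The projective map $z\mapsto c\circ z/(1+\langle c,z\rangle)$ sends $[0,1]^n$ onto
\[
P_c=\Big\{v\in\R^n\ \Big|\ 0\le v_i\le c_i\Big(1-\sum_{j=1}^nv_j\Big),\ i\in[n]\Big\},
\]
and $\tau(b)=\max_{v\in P_c}\langle b,v\rangle$ for $b\ge0$. Thus, for regular $c$, the polytope $P_c$ has $k=2n$ facets, while convex circuits for its support function need $\Omega(2^{k/2}/k^2)$ maxima. Any projection of a polytope with $k$ facets has at most $2^k$ vertices, so $2^k$ maxima always suffice. The gap between the two sides of the inequality in \cite[Theorem 3.1]{hl} can therefore be $2^{\Omega(k)}$, and it is never larger than $2^k$.
\end{remark}

\subsection{The case of arbitrary weights}
Let $d$ be the largest number of pairwise disjoint sets $T_1,\dots,T_d\subseteq\{2,\dots,n\}$ such that $c(T_1),\dots,c(T_d)$ have $2^d$ distinct subset sums. Like $N$, this number does not depend on $\rho$. In place of Proposition~\ref{prop:levels} we use a counting argument with uniquely decodable pairs, which was applied to the subset sum problem in \cite{akkn}.

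\begin{theorem}\label{thm:all}
For all $w\in\R^n_{++}$ and $\rho>0$, every convex circuit for $\tau$ has at least $(2/\sqrt3)^d-1$ maxima, and $N\le2(2d+3)^d$. Consequently, as $N\to\infty$, the least number of maxima lies between $N^{\Omega(1/\log\log N)}$ and $nN$. For $w_i=2^i$ it is at least $(2/\sqrt3)^{n-1}-1$.
\end{theorem}
\begin{proof}
Let $\cB\subseteq\cS$ consist of the $2^d$ sets $\{1\}\cup\bigcup_{j\in J}T_j$ with $J\subseteq[d]$. Their sums $c(S)$ are distinct. Let $X_1$ and $X_2$ be two levels of a subfamily of $\cB$, with values $\kappa_1\ne\kappa_2$. Suppose that $z_S+z_T=z_{S'}+z_{T'}$ with $S,S'\in X_1$ and $T,T'\in X_2$. The vector $v=z_S-z_{S'}=z_{T'}-z_T$ satisfies
\[
\kappa_1\langle\hat c,v\rangle=\langle\ell,v\rangle=\kappa_2\langle\hat c,v\rangle.
\]
Thus $c(S)=c(S')$, which gives $S=S'$ and $T=T'$. The sum $z_S+z_T$ takes at most $3^d$ values on $\cB\times\cB$, so
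\begin{equation}\label{eq:udcp}
|X_1||X_2|\le3^d.
\end{equation}

Given a convex circuit with $s$ maxima, we construct increasing families $E_j\subseteq\cB$ with $|E_j|\le j3^{d/2}$, such that $\mu_{y_i}$ is constant on $(\cA(y_i)\cap\cB)\setminus E_j$ for all $i\le j$. Start with $E_0=\emptyset$. Given $E_j$, Proposition~\ref{prop:inherit} shows that $\mu_{y_{j+1}}$ takes at most two values on $(\cA(y_{j+1})\cap\cB)\setminus E_j$. If it takes two, add the smaller level to $E_j$. By Proposition~\ref{prop:rigid} and \eqref{eq:udcp}, that level has at most $3^{d/2}$ elements. At the end, the function $\mu$ of the output is both constant and injective on $\cB\setminus E_s$. Hence $2^d-s3^{d/2}\le1$, which proves the first assertion.

To bound $N$, we choose disjoint sets $U_1,U_2,\ldots\subseteq\{2,\dots,n\}$ greedily. Let
\[
\Sigma_j:=\Big\{\sum_{i\le j}\epsilon_ic(U_i)\ \Big|\ \epsilon_i\in\{0,1,-1\}\Big\},\qquad\Sigma_0=\{0\}.
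\]
If some set of unused indices has its sum outside $\Sigma_j$, let $U_{j+1}$ be an inclusion-minimal such set. The numbers $c(U_i)$ then have distinct subset sums, so the process stops after $k\le d$ steps. By minimality, every subset of each $U_j$ has its sum in $\Sigma_k$. So does every set of indices that remain unused. Each subset sum of $c_2,\dots,c_n$ is thus a sum of $k+1$ elements of $\Sigma_k$, and there are at most $(2k+3)^k$ such sums. The index $1$ contributes a factor of at most $2$.

It follows that $d=\Omega(\log N/\log\log N)$. The upper bound $nN$ is in Proposition~\ref{prop:easy}. For $w_i=2^i$, singletons give $d=n-1$.
\end{proof}

\section{Circuits with unrestricted subtraction}\label{sec:general}
\subsection{Lower bounds for formulas and circuits}
Subtraction invalidates Proposition~\ref{prop:inherit}. We instead measure the dimension over $\Q$ of the span of the slopes of $\tau$ and of their products. This method is due to Shoup and Smolensky \cite{ss}, and a form of it is applied to ReLU networks in \cite{km}.

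\begin{theorem}\label{thm:sub}
For each $n\ge2$ there is a nonzero integer polynomial $\Psi_n$ with the following property. If $\Psi_n(c)\ne0$, then every formula for $\tau$ has size at least $2^n-1$, and every circuit for $\tau$ has size at least $\binom n2/\log_2n$.
\end{theorem}
\begin{proof}
First let $c$ be algebraically independent. Consider a circuit for $\tau$ whose multiplication gates have constants $\theta_1,\dots,\theta_m$. Fix $S\ne\emptyset$. By shrinking once for each maximum, we find a nonempty open subset of $R_S$ on which every maximum coincides with one of its arguments. On this subset, the chain rule writes each partial derivative of the output as a signed sum over directed paths from an input to the output. A path contributes the product of the constants $\theta_j$ on it. In particular, this applies to
\[
\sigma_S:=\frac{c_k}{1+c(S)},\qquad k=\max S,
\]
which is the derivative of $\tau$ with respect to $b_k$ on $R_S$.

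In a formula, each gate has at most one path to the output. The product along a path is thus determined by its first multiplication gate, or equals $1$ if there is none. So $1$ and the numbers $\sigma_S$ lie in a $\Q$-vector space of dimension at most $m+1$. These $2^n$ numbers are linearly independent over $\Q$, because as rational functions of $c$ the $\sigma_S$ have poles on distinct hyperplanes. Hence $m\ge2^n-1$.

For a general circuit, consider the products
\begin{equation}\label{eq:prod}
\sigma_{S_2}\sigma_{S_3}\cdots\sigma_{S_n},\qquad\max S_k=k\quad(k=2,\dots,n).
\end{equation}
There are $\prod_{k=2}^n2^{k-1}=2^{\binom n2}$ of them, and they are linearly independent over $\Q$ by induction on $n$. Indeed, only the last factor involves $c_n$. Its possible values have distinct poles in $c_n$, so they are linearly independent over $\Q(c_1,\dots,c_{n-1})$. On the other hand, a path meets each gate at most once. Every product \eqref{eq:prod} is therefore an integer combination of monomials of degree at most $n-1$ in each $\theta_j$. There are $n^m$ such monomials, so $n^m\ge2^{\binom n2}$.

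Finally, only finitely many circuit graphs have size below the stated bounds. By the Tarski--Seidenberg theorem, the set of $c\in\R^n_{++}$ for which one of the bounds fails is semialgebraic over $\Q$. It contains no algebraically independent point, so it has empty interior. Hence it lies in the zero set of a nonzero integer polynomial.
\end{proof}

\begin{remark}
By the reductions in Section~\ref{sec:model}, for generic weights $\Prox$ itself needs formulas of total size $\Omega(2^n)$ and circuits of size $\Omega(n^2/\log n)$. An exact ReLU network for it, of any depth, then has $\Omega(n^2/\log n)$ connections. In contrast, when branching and division are allowed, the zero of $g_b$ can be found in $O(n)$ operations by median search \cite{brucker}.
\end{remark}

\subsection{Upper bounds through branching programs}
We now ask how far the bound for circuits could be raised. An \emph{algebraic branching program} is an acyclic directed graph with a source, a sink and labelled edges. It computes the sum, over all paths from the source to the sink, of the product of the labels on the path. Joining programs in parallel adds their values, and joining them in series multiplies them. Define
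\[
r(z):=\frac1{1+\langle c,z\rangle},\qquad z\in\{0,1\}^n.
\]
The next proposition expresses $\tau$ through the Lov\'asz extension \cite{lovasz83} of $r$.

\begin{proposition}\label{prop:abp}
Suppose that $r$ is computed on $\{0,1\}^n$ by a branching program with $m$ edges, each labelled by a real constant, some $z_i$ or some $1-z_i$. Then $\tau$ has a circuit of size $O(n^2+nm)$.
\end{proposition}
\begin{proof}
With $O(n^2)$ gates, compute $\gamma_i=(g_b(b_i))^+$ for $i\in[n]$, and sort these numbers into $h_1\ge\dots\ge h_n$. Put $h_{n+1}=0$, $\delta_k=h_k-h_{k+1}$ and $S_k=\{i\mid\gamma_i>h_{k+1}\}$. Then
\[
\delta_k(z_{S_k})_i=\min\{\gamma_i,h_k\}-\min\{\gamma_i,h_{k+1}\},
\]
so all vectors $\delta_kz_{S_k}$ are obtained with $O(n^2)$ more gates.

As $t$ increases from $\tau(b)$ to $\max_ib_i$, the value $g_b(t)$ increases from $0$ to $h_1$. While $h_{k+1}<g_b(t)<h_k$, we have $\{i\mid b_i>t\}=S_k$, so the slope of $g_b$ is $1+c(S_k)$. Therefore
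\[
\tau(b)=\max_ib_i-\sum_{k=1}^n\delta_kr(z_{S_k}).
\]

It remains to compute $\delta r(z)$ from $\delta\ge0$ and $\delta z$ with $O(m)$ gates. For a node $v$, let $H_v(z)$ be the value of the program from the source to $v$. Choose a constant $K$ that bounds every $|H_v|$ on $\{0,1\}^n$. We compute $\delta H_v(z)$ node by node, starting from $\delta$ at the source. A constant label costs one multiplication. A label $z_i$ is handled by
\[
\delta H_v(z)z_i=\max\big\{-K\delta z_i,\ \min\{\delta H_v(z),K\delta z_i\}\big\}.
\]
For a label $1-z_i$, replace $\delta z_i$ by $\delta-\delta z_i$.
\end{proof}

Consider the following hypothesis. It is generally believed to be false, but to our knowledge it has not been refuted.
\begin{quote}
(P) The permanent of an $m\times m$ matrix of variables is computed by branching programs with $m^{O(1)}$ edges, each labelled by a variable, $1$ or $-1$.
\end{quote}

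\begin{theorem}\label{thm:upper}
(1) For all $w$ and $\rho$, the threshold $\tau$ has a circuit of size $O(n^22^{n/2})$.\\
(2) If (P) holds, then $\tau$ has a circuit of size $n^{O(1)}$, uniformly in $w$ and $\rho$. Hence a superpolynomial lower bound on the circuit size of $\tau$, for any sequence of weights, would refute (P).
\end{theorem}
\begin{proof}
(1) We use a baby-step giant-step splitting, as in Strassen's method for factorials \cite{strassen}. Partition $[n]$ into sets $I_1$ and $I_2$ with at most $\lceil n/2\rceil$ elements each. For $U\subseteq I_1$, define
\[
\chi_U(z)=\prod_{i\in U}z_i\prod_{i\in I_1\setminus U}(1-z_i),\qquad Z_U=\prod_{V\subseteq I_2}\big(1+c(U)+c(V)\big).
\]
For $V\subseteq I_2$, define $\chi'_V$ in the same way as $\chi_U$, with $I_2$ in place of $I_1$. On $\{0,1\}^n$ we have
\[
r(z)=\Big(\sum_{U\subseteq I_1}\frac{\chi_U(z)}{Z_U}\Big)\prod_{V\subseteq I_2}\Big[\chi'_V(z)+\big(1-\chi'_V(z)\big)\Big(1+\sum_{i\in I_1}c_iz_i+c(V)\Big)\Big].
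\]
Indeed, if $z$ is the indicator of $U\cup V$, then the sum equals $1/Z_U$, and the product consists of all factors of $Z_U$ except $1+c(U)+c(V)$. Each summand and each bracket has a branching program with $O(n)$ edges. So $r$ has one with $O(n2^{n/2})$ edges, and Proposition~\ref{prop:abp} applies.

The proof of (2) is in the appendix.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
The closed form \eqref{eq:closed} is efficient because it divides by numbers that depend on the input. For equal weights these divisions can be replaced by constants. For generic weights, an exact formula or convex circuit without them is no better than the enumeration of all supports, up to polynomial factors, and an exact circuit with subtraction needs nearly quadratic size.

Two gaps remain. For convex circuits with arbitrary weights, we do not know whether $N^{\Omega(1)}$ maxima are always needed. For general circuits with generic weights, we have only located the size between $\Omega(n^2/\log n)$ and $O(n^22^{n/2})$. Our lower bounds also say nothing about approximation. With $C=c([n])$, the iteration $t\leftarrow\sum_ic_i\max\{b_i,t\}/(1+C)$ unrolls to a convex circuit and converges to $\tau(b)$ at the linear rate $C/(1+C)$.

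\appendix
\section*{Appendix}
\section{Proof of Theorem~\ref{thm:upper}(2)}
The argument follows the method of B\"urgisser \cite{burg09} and of Koiran and Perifel \cite{kp}. We use three known facts. Here CH denotes the counting hierarchy, and P/poly the class of languages with polynomial-size Boolean circuits.
\begin{itemize}
\item[(F1)] If the permanent of $0$-$1$ matrices has polynomial-size Boolean circuits, then ${\rm CH}\subseteq{\rm P/poly}$; see \cite{burg09}.
\item[(F2)] Suppose that a string of length $k$ specifies at most $2^{k^{O(1)}}$ positive integers with at most $2^{k^{O(1)}}$ bits each, and that any given bit of any of them is computable in polynomial time. Then any given bit of their product can be decided in CH \cite{burg09,hab}.
\item[(F3)] If $\phi:\{0,1\}^*\to\{0,1\}$ is in P/poly, then $\sum_{\epsilon\in\{0,1\}^k}\phi(\epsilon)\prod_i\xi_i^{\epsilon_i}$ is the permanent of a matrix of order $k^{O(1)}$ whose entries are variables $\xi_i$ or real constants. This is Valiant's criterion combined with the VNP-completeness of the permanent \cite{burg00,valiant}.
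\end{itemize}

For $S\subseteq[n]$, expand the polynomial
\[
\Pi_S(x):=\prod_{T\subseteq[n],\,T\ne S}\Big(1+\sum_{i\in T}x_i\Big)=\sum_\alpha\pi_{S,\alpha}x^\alpha.
\]
The exponents satisfy $0\le\alpha_i<2^n$, and the coefficients are integers with $0\le\pi_{S,\alpha}\le(n+1)^{2^n}<2^{4^n}$. At the point $x_i=2^{4^n2^{n(i-1)}}$, the coefficients are therefore the digits of $\Pi_S(x)$ in base $2^{4^n}$. The bits of each factor at this point are computable in polynomial time. Hypothesis (P) implies the assumption of (F1). By (F1) and (F2), the function
\[
\phi(S,\alpha,j):=\mbox{the $j$th binary digit of }\pi_{S,\alpha},\qquad0\le j<4^n,
\]
is in P/poly.

Write $\alpha_i=\sum_{k<n}\alpha_{ik}2^k$ and $j=\sum_{k<2n}j_k2^k$ in binary. Encode $(S,\alpha,j)$ by $z_S$, $\one-z_S$ and these digits, and set $\phi=0$ on all other strings. By (F3) and (P), the polynomial
\[
G:=\sum_{S,\alpha,j}\phi(S,\alpha,j)\prod_{i\in S}\xi_i\prod_{i\notin S}\bar\xi_i\prod_{i,k}u_{ik}^{\alpha_{ik}}\prod_kv_k^{j_k}
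\]
has a branching program with $n^{O(1)}$ edges, labelled by its variables and by real constants. It does not depend on $c$. Substitute
\[
\xi_i=z_i,\qquad\bar\xi_i=1-z_i,\qquad u_{ik}=c_i^{2^k},\qquad v_k=2^{2^k}.
\]
At $z=z_S$ the program then has the value $\Pi_S(c)$. Append one edge labelled by the constant $\prod_{T\subseteq[n]}(1+c(T))^{-1}$. The resulting program computes $r$ on $\{0,1\}^n$, and Proposition~\ref{prop:abp} completes the proof.\qed

\end{document}
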